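# Differentiable Sparsity via Polynomial Gating: Matching Local Minima for Every Semialgebraic Quasi-Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

$D$-Gating replaces the penalty $\sum_j\|w_j\|_2^{2/D}$ on disjoint groups by weight decay, and it preserves local minima for every loss. We determine how far this guarantee extends when the Euclidean norms are replaced by arbitrary continuous quasi-norms, convex or not. A $C^D$ parametrization with the same guarantee exists at some depth $D$ if and only if the quasi-norms are semialgebraic. In that case a homogeneous polynomial works at every sufficiently large depth. This covers non-convex overlapping, hierarchical and spectral penalties. For norms, every depth $D\ge3$ works and three is optimal, whereas no fixed depth serves all quasi-norms. Preserving local minima is strictly more demanding than reproducing a penalty: a latent group lasso is induced by a quadratic map, but every such map creates spurious local minima.

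## 1 Introduction

Structured penalties remove whole components of a model, but their non-smoothness is an obstacle to gradient-based training. Kolb, Frost, Bischl and Rügamer [1] address this by writing each weight group as a vector times $D-1$ scalar gates. Their main theorem states that weight decay on these factors gives the same local minima as the $L_{2,2/D}$ penalty.

**Sparsity penalties.** That theorem uses disjoint groups and Euclidean norms, which make the optimal factorization explicit. Many penalties have neither feature. A smooth parametrization may then reproduce the penalty and still create local minima that the original problem does not have.

> **Research question:** For which penalties can a smooth gating with weight decay preserve all local minima, whatever the loss, and at what depth?

### 1.1 Related literature

**Structured sparsity.** The group lasso [3] has been extended to overlapping groups [4], latent groups [5] and non-convex exponents [6]. For rational exponents, all these penalties are powers of semialgebraic quasi-norms.

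**Differentiable sparsity.** Factorized forms of the lasso go back to [7, 8]; see [9] for second-order guarantees. Dai, Karzand and Srebro [10] study which regularizers arise as minimal weight norms of linear networks, a question about values rather than local minima. The closest work besides [1] is [2]. It gives sufficient conditions for matching local minima, verifies them for $\ell_q$ and $\ell_{p,q}$ penalties, and leaves open when a suitable parametrization exists for a general regularizer. Levin, Kileel and Boumal [11] show that a lift preserves local minima for all costs exactly when it is open. Polynomial images of balls are studied in [12], without openness.

**Borrowed tools.** We use the desingularization theorems of Hironaka [13] and Pawłucki [14]. We also adapt the activation of a zero component from [15], the factorization $UU^*$ from [16], Gromov's dominating sprays [17], and the mechanism of the Thouless pump [18].

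### 1.2 Our contributions

Theorem 1 extends the equivalence in [1] from Euclidean group norms to all semialgebraic quasi-norms and shows that no larger class is possible. This answers the existence question of [2] for quasi-norm penalties and homogeneous polynomial gatings. Theorem 2 shows that depth three suffices for norms. Proposition 2 gives the limits on depth.

## 2 Problem statement

We write $|\cdot|$ for Euclidean and Frobenius norms. A *quasi-norm* is a continuous function with $\|tw\|=|t|\,\|w\|$ and $\|w\|>0$ for $w\ne0$. Its unit ball is $B$, with boundary $\partial B=\{\|w\|=1\}$. It is *semialgebraic* if $B$ is a Boolean combination of finitely many polynomial inequalities. For rational $q>0$, examples are the Schatten-$q$ quasi-norm and $(\sum_g|A_gw|^q)^{1/q}$ for matrices $A_g$ with trivial common kernel.

Split $w=(w_1,\dots,w_J)\in\mathbb R^p$ into blocks with quasi-norms $\|\cdot\|_{(j)}$, and consider
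$$\mathcal L_w(w)=\mathcal L_0(w)+\lambda\mathcal R_D(w),\qquad \mathcal R_D(w)=\sum_{j=1}^J\|w_j\|_{(j)}^{2/D}.$$
Overlaps and other structure are expressed inside a block. The setting of [1] is $\|\cdot\|_{(j)}=|\cdot|$.

## 3 Differentiable structured sparsity via polynomial gating

### 3.1 Gating maps

A *polynomial gating of depth $D$* is a homogeneous polynomial map $K:\mathbb R^N\to\mathbb R^p$ of degree $D$. The $D$-Gating map $w_j=\omega_j\prod_{d<D}\gamma_{j,d}$ is an example.

### 3.2 Gated objective

For any continuous $K$, put
$$\mathcal L(\theta)=\mathcal L_0(K(\theta))+\tfrac\lambda D|\theta|^2.$$

**Definition 1.** $K$ *induces* $\mathcal R_D$ if $\mathcal R_D(w)=\min\{|\theta|^2/D:K(\theta)=w\}$ for all $w$. The minimizers are called *balanced*. Such a $K$ is *exact* if, for every $\mathcal L_0:\mathbb R^p\to\mathbb R$ and $\lambda>0$, the local minimizers of $\mathcal L$ are precisely the balanced representations of the local minimizers of $\mathcal L_w$.

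In these terms, [1] proves that $D$-Gating is exact.

## 4 Theoretical results

All proofs are in Appendix A.

### 4.1 Balancedness and transfer of local minima

The first lemma is the criterion of [2].

**Lemma 1 (Transfer).** *A continuous $K$ inducing $\mathcal R_D$ is exact if:*

- *(F1) every local minimizer of $|\theta|$ on a fiber of $K$ is balanced;*
- *(F2) every neighborhood of a balanced $\theta$ contains balanced representations of all points sufficiently near $K(\theta)$.*

Both conditions pass to products of maps, so it suffices to construct gatings for one block.

**Lemma 2 (Reduction to spheres).** *Let $F(u_1,\dots,u_r)$ be a polynomial map, homogeneous of degree $D_i\ge1$ in $u_i$. Suppose $\partial B\subset F(V)\subset B$, where $V$ is the product of the unit spheres. Suppose each $u\in V$ with $F(u)\neq0$ satisfies one of the following:*

- *(i) arbitrarily near $u$ there is $u'\in V$ with $F(u')=tF(u)$ for some $t>1$;*
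- *(ii) $F(u)\in\partial B$, and the image of each neighborhood of $u$ in $V$ contains a neighborhood of $F(u)$ in $\partial B$.*

*Then for every $D\ge\sum_iD_i$, some polynomial gating of depth $D$ induces $\|\cdot\|^{2/D}$ and satisfies (F1) and (F2).*

### 4.2 Equivalence for general quasi-norms

**Proposition 1 (Open polynomial lift).** *For every semialgebraic quasi-norm there are a product of spheres $V$ and a polynomial map $F:V\to B$, even in each factor, that is surjective and open for the relative topology of $B$.*

**Theorem 1 (Equivalence of gating and quasi-norm regularization).** *For quasi-norms $\|\cdot\|_{(1)},\dots,\|\cdot\|_{(J)}$, the following are equivalent:*

1. *All of them are semialgebraic.*
2. *For every sufficiently large $D$, there is an exact polynomial gating of depth $D$ for $\mathcal R_D$.*
3. *For some $D$, there is an exact $C^D$ map for $\mathcal R_D$.*

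As in [1], plain weight decay ties the exponent of the penalty to the depth. A power of weight decay removes this tie.

**Corollary 1 (Prescribed exponent).** *For every semialgebraic quasi-norm and rational $q>0$, there are a polynomial gating $K$ of some depth $D$ and an integer $n$ such that, for all $\mathcal L_0$ and $\lambda>0$, the objectives*
$$\mathcal L_0(K(\theta))+\lambda(|\theta|^2/D)^n\qquad\text{and}\qquad\mathcal L_0(w)+\lambda\|w\|^q$$
*have matching local minima in the sense of Definition 1.*

### 4.3 Gating depth

**Theorem 2 (Depth three for norms).** *If all $\|\cdot\|_{(j)}$ are semialgebraic norms, then $\mathcal R_D$ has an exact polynomial gating of depth $D$ for every $D\ge3$.*

This also bounds the depth for some non-convex structures. Let $m$ be odd and let the groups $g$ cover all coordinates, with any overlaps. The homeomorphism $w=\omega^{\odot m}$ turns $\sum_g|w_g|^{1/m}$ into the norm $\sum_g\|\omega_g\|_{2m}$. After rescaling, $(\sum_g|w_g|^{1/m})^m$ therefore has an exact gating of depth $3m$.

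**Proposition 2 (Limits on depth).**

- *(a) If a $C^D$ map induces $\|w\|_q^{2/D}$ on $\mathbb R^2$, then $D\ge2/q$.*
- *(b) At $D=2$, no $C^2$ map induces $\|w\|_1+\|w\|_2$ on $\mathbb R^2$.*
- *(c) At $D=2$, the latent group lasso with groups $\{1,2\},\{2,3\}$ is induced by a polynomial gating, but no such gating is exact.*

Thus the depth in Theorem 1 must depend on the quasi-norm, and the threshold in Theorem 2 is sharp.

## 5 Discussion

The guarantee of $D$-Gating does not depend on disjoint groups, Euclidean geometry or convexity. If the depth may grow, semialgebraicity is the only restriction.

**Limitations and future work.** Our results are existence theorems. They give no useful bound on the number of parameters and make no claim about training dynamics. We do not determine the least depth for a given non-convex quasi-norm. We also do not characterize the norms that, like the Euclidean norm, are exactly gated at depth two.

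## Appendix A: Deferred proofs

### A.1 Conventions and cited results

Auxiliary letters are local to each proof. We write $a\lesssim b$ if $a\le Cb$ on each bounded set, with $C$ depending on the set.

We use standard semialgebraic geometry [19], including Tarski–Seidenberg, triangulation, Tietze extension and the Łojasiewicz inequality. We also use the finiteness theorem: a closed semialgebraic set is a finite union of sets defined by non-strict polynomial inequalities. Two deeper results are needed.

**(H)** [13] Let $Z$ be a smooth quasi-projective variety over $\mathbb R$ and $g:Z\to\mathbb A^n$ a morphism. Then $Z$ is the complement of a simple normal crossing divisor in a smooth projective variety $\bar Z$, on which $g$ extends to a morphism to $\mathbb P^n$.

**(P)** [14] Let $X$ be semialgebraically homeomorphic to a compact polyhedron $T\subset\mathbb R^n$. For every $m$, some semialgebraic $C^m$ map defined near $T$ restricts to a homeomorphism $T\to X$. After a cutoff, we may take it to be defined on $\mathbb R^n$.

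The jet $j^kh(x)$ lists $x$ and the derivatives of $h$ at $x$ of order less than $k$. Any list $a$ of this format has a base point $b(a)$ and a Taylor polynomial $P_a(x)$, of degree at most $k$ in $a$. If $h\in C^k$ and $\Gamma\neq\emptyset$ is a compact set of its jets, Taylor's theorem gives
$$|h(x)-P_a(x)|\lesssim|x-b(a)|^k+\operatorname{dist}(a,\Gamma).\tag{1}$$

### A.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We have $\mathcal L\ge\mathcal L_w\circ K$, with equality exactly at balanced points. By continuity of $K$, balanced representations of local minimizers of $\mathcal L_w$ are local minimizers of $\mathcal L$. Conversely, a local minimizer $\theta$ of $\mathcal L$ is balanced by (F1). Then (F2) shows that $K(\theta)$ locally minimizes $\mathcal L_w$. ∎

*Proof of Lemma 2.* Multiplying $F$ by a scalar gate adds a sphere $\{\pm1\}$ and preserves the hypotheses. So assume $D=\sum D_i$ and put $K=F\prod D_i^{-D_i/2}$. For $\theta_i=\sqrt{D_i}\,t_iu_i$ with $t_i\ge0$, $u\in V$ and $t=\prod t_i^{D_i}$,
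$$K(\theta)=tF(u),\qquad|\theta|^2/D=\sum_i\tfrac{D_i}Dt_i^2\ge t^{2/D}.$$
Equality holds when all $t_i$ agree. For fixed $t>0$ this is the only local minimum, by strict convexity in the $\log t_i$. Hence $K$ induces $\|\cdot\|^{2/D}$.

At a local minimizer of $|\theta|$ on a nonzero fiber, the $t_i$ agree and (i) is impossible. So (ii) holds, which gives (F1) and (F2) there. On the zero fiber, shrinking $\theta$ shows that $0$ is the only local minimizer, and (F2) at $0$ is immediate. ∎

### A.3 Polynomial approximations that can be made exact

We approximate a semialgebraic map by a polynomial with auxiliary variables. The error must vanish for a *continuous* choice of these variables. In the first lemma, it is essential that the degree depends only on $k$.

**Lemma 3.** *Let $Z,g$ be as in (H). Let $S$ be a union of connected components of $Z(\mathbb R)$ on which $g$ is bounded, and let $k\ge1$. There are a finite open semialgebraic cover $(S_\alpha)$ of $S$, bounded continuous semialgebraic maps $z_\alpha$ on $S_\alpha$, and polynomial maps $\Phi_\alpha,q_\alpha$ of degree at most $2^{k+1}$, with*
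$$\Phi_\alpha\circ z_\alpha=g,\qquad q_\alpha\circ z_\alpha=0,\qquad\operatorname{dist}(\Phi_\alpha,\overline{g(S)})\lesssim|q_\alpha|^k.$$

*Proof.* Apply (H), and take a point $o$ in the compact closure of $S$ in $\bar Z(\mathbb R)$. The map $g$ is finite near $o$. There the divisor is $t_1\cdots t_a=0$, for regular functions with independent differentials, and $S$ is a union of orthants $\{\pm t_i>0\}$.

Fix one orthant and adjoin variables with $s_i^2=\pm t_i$. This gives an affine variety $W$, smooth at the point $o'$ above $o$, and $g$ maps its real points near $o'$ into $\overline{g(S)}$. By adding coordinates, we may assume that $g$ is linear and that the ideal of $W$ is generated by the components of a map $Q$ of degree at most two. Near $o'$ we have $\operatorname{dist}(y,W(\mathbb R))\le C|Q(y)|$.

For small $r>0$, use variables $z=(y,\Lambda,t)$. Write $J=DQ(y)$ and set
$$q=\big(Q(y),\ J\Lambda J-J,\ |y-o'|^2+t^2-r^2\big),$$
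$$y_0=y,\qquad y_{i+1}=y_i-\Lambda Q(y_i),\qquad\Phi=g(y_k).$$
The degrees are at most $2^{k+1}$. On the part of the orthant near $o$, define $z_\alpha$ by positive square roots and the pseudoinverse $\Lambda=J^+$. It is bounded and continuous because $J$ has constant rank on $W$ near $o'$. Finitely many such parts cover $S$.

It suffices to check the estimate for bounded $z$ and small $\delta=|q|$. Suppose $y_i-y=O(\delta)$ and $Q(y_i)=O(\delta^{i+1})$, as holds for $i=0$. Let $a_i=O(\delta^{i+1})$ be the displacement of $y_i$ from a nearest point of $W(\mathbb R)$. Then $Q(y_i)=Ja_i+O(\delta^{i+2})$, so
$$Q(y_{i+1})=(J-J\Lambda J)a_i+O(\delta^{i+2})=O(\delta^{i+2}).$$
By induction, $y_k$ is within $O(\delta^{k+1})$ of a real point of $W$ near $o'$. ∎

**Lemma 4.** *For every $k\ge1$ there is $m$ with the following property. Let $T\subset\mathbb R^n$ be nonempty, compact and semialgebraic, and let $h$ be a semialgebraic $C^m$ map on $\mathbb R^n$. Then there are polynomial maps $\Phi(x,z),q(x,z)$ and a continuous semialgebraic map $\zeta$ on $T$ with*
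$$q(x,\zeta(x))=0\quad(x\in T),\qquad|h(x)-\Phi(x,z)|\lesssim|q(x,z)|^k.$$

*Proof.* Put $\mu=2^{k+1}$, $L=\mu k^2$ and $m=2L+k+2$. We induct on $d=\dim T$, for all $k$ at once. For $d=0$, take a Hermite interpolant as $\Phi$ and generators of the ideal of $T$ as $q$. Now let $d\ge1$.

*Step 1: sets of lower dimension.* Let $X\ne\emptyset$ be compact and semialgebraic with $\dim X<d$, and let $l\ge1$. We claim there are polynomial maps $\Phi_0,q_0$ and a continuous semialgebraic $\zeta_0$ with
$$\Phi_0\circ\zeta_0=\mathrm{id}_X,\qquad q_0\circ\zeta_0=0,\qquad\operatorname{dist}(\Phi_0,X)\lesssim|q_0|^l.\tag{2}$$

First let $X$ be a simplicial complex with vertices $v_1,\dots,v_r$. Put
$$\sigma=\sum_is_i^{2rl},\qquad\Phi_0(s)=\sum_{j<l}(1-\sigma)^j\sum_is_i^{2rl}v_i.$$
Let $q_0$ consist of $1-\sigma$ and the products $\prod_{i\in I}s_i$ over all non-faces $I$. Roots of barycentric coordinates give $\zeta_0$. If $\delta=|q_0|$ is small, then $\{i:|s_i|>\delta^{1/r}\}$ is a face. The other coefficients in $\Phi_0$ are $O(\delta^{2l})$, and all coefficients sum to $1-(1-\sigma)^l$. This proves (2).

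For general $X$, triangulate and use (P) to write $X$ as a sufficiently smooth homeomorphic image of a polyhedron. Apply the induction hypothesis, at order $l$, to that map. Substituting the polyhedral $\Phi_0$ for its argument and joining the two lists of equations gives (2).

*Step 2: removing the singular locus.* Take the Zariski closure of $j^mh(T)$. Remove a subvariety of dimension less than $d$ containing its singular locus, its lower-dimensional components, the boundary of $j^mh(T)$ in its real points, and at least one point of $j^mh(T)$. We obtain a smooth variety $Z_0$ and a nonempty compact semialgebraic $Y\subset T$ with $\dim Y<d$. The set $j^mh(T\setminus Y)$ is a union of components of $Z_0(\mathbb R)$.

Apply (2) to $X=j^mh(Y)$ with $l=m$. Extend $\zeta_0\circ j^mh$ from $Y$ to a continuous semialgebraic map $\eta(x)$ on $T$. For independent variables $\xi=(x,\eta)$, put
$$\psi(\xi)=|x-b(\Phi_0(\eta))|^2+|q_0(\eta)|^2,\qquad E(\xi)=h(x)-P_{\Phi_0(\eta)}(x).$$
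Then $\psi=0$ implies $x\in Y$, and $\psi(x,\eta(x))=0$ on $Y$. By (1), $|E|\lesssim\psi^{m/2}$.

The function $\sqrt\psi$ is locally Lipschitz and $E\in C^m$. So the Taylor polynomial of $E$ at $\xi$ of degree $m-1$ is $O(\psi(\xi)^{m/2})$ on the ball of radius $\sqrt{\psi(\xi)}$ about $\xi$. Comparing coefficients gives $|D^jE|\lesssim\psi^{(m-j)/2}$ where $\psi>0$. Hence $G=E/\psi^L$ satisfies $|D^jG|\lesssim\psi$ for $j\le k$, and it extends by zero to a $C^k$ map.

*Step 3: approximating $G$ away from $Y$.* Regard each coordinate of $\eta$ as the first coordinate of a large circle. Let $Z$ be the open subset $\{\psi\ne0\}$ of the product of $Z_0$ with these circles. The jet $j^kG$ is a morphism on $Z$, being polynomial in $j^mh$, $\eta$ and $1/\psi$. It is bounded on the product $S$ of $j^mh(T\setminus Y)$ with the real circles, and $S$ is a union of components of $Z(\mathbb R)$.

Apply Lemma 3 and restrict to $\eta=\eta(x)$ on the upper half circles. This gives an open cover $(T_\alpha)$ of $T\setminus Y$ with bounded continuous maps $z_\alpha$. By (1), the polynomials
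$$G_\alpha(\xi,z)=P_{\Phi_\alpha(z)}(\xi),\qquad r_\alpha(\xi,z)=\big(q_\alpha(z),\ \xi-b(\Phi_\alpha(z))\big)$$
satisfy $|G-G_\alpha|\lesssim|r_\alpha|^k$. Their degrees in $z$ are at most $\mu k$ and $\mu$.

Add a coordinate so that $|z_\alpha|$ is a constant $R$, and append $(|z|^2-R^2)^{\mu/2}$ to $r_\alpha$. For bounded $\xi$, the estimate now holds uniformly over *all* $z$. Therefore the homogenized polynomials
$$\tilde G_\alpha=\tau_\alpha^{\mu k}G_\alpha(\xi,y_\alpha/\tau_\alpha),\qquad\tilde r_\alpha=\tau_\alpha^\mu r_\alpha(\xi,y_\alpha/\tau_\alpha)$$
satisfy $|\tau_\alpha^{\mu k}G-\tilde G_\alpha|\lesssim|\tilde r_\alpha|^k$. By continuity this includes $\tau_\alpha=0$.

*Step 4: gluing.* Put $\Psi=\psi^{\mu k}$ and $\sigma=\sum_\alpha\tau_\alpha^{\mu k}$. Let $\Omega$ be the polynomial with $\Psi^k=(\Psi-\sigma)^k+\Omega\sigma$. Since $h=P_{\Phi_0(\eta)}+\Psi^kG$, the required estimate holds for
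$$\Phi=P_{\Phi_0(\eta)}(x)+\Omega\sum_\alpha\tilde G_\alpha,\qquad q=\big(\Psi-\sigma,\ (\tilde r_\alpha)_\alpha\big).$$
Choose a continuous semialgebraic partition of unity $\chi_\alpha$ for $(T_\alpha)$. Define $\zeta$ by
$$\eta=\eta(x),\qquad\tau_\alpha=\psi(x,\eta(x))\chi_\alpha(x)^{1/(\mu k)},\qquad y_\alpha=\tau_\alpha z_\alpha(x).$$
Because $z_\alpha$ is bounded, $\tau_\alpha$ and $y_\alpha$ extend continuously by zero to $T$. All components of $q$ vanish on this graph. ∎

The next lemma adds a way to decrease the error bound from every point.

**Lemma 5.** *Let $X\subset\mathbb R^n$ be semialgebraically homeomorphic to a cube $T$, and let $l\ge1$ and $\varepsilon>0$. There are a homeomorphism $h:T\to X$, a sphere $\mathbb S$, and polynomial maps $\hat h:T\times\mathbb S\to\mathbb R^n$ and $e:T\times\mathbb S\to[0,\frac12]$, even in the second argument, such that:*

- *(a) $|\hat h(x,u)-h(x)|\le\varepsilon e(x,u)^l$;*
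- *(b) $\{e=0\}$ is a nonempty union of graphs of continuous maps $T\to\mathbb S$;*
- *(c) if $e(x,u)>0$, then arbitrarily near $u$ there is $u'$ with $\eta:=e(x,u)-e(x,u')>0$ and $|\hat h(x,u')-\hat h(x,u)|\le\varepsilon e(x,u)^l\eta$.*

*Proof.* Put $k=l+3$. Choose $h$ by (P) and apply Lemma 4 at order $2k+2$.

*Fixing the zero set.* Write the graph of $\zeta$ as $\bigcup_i\bigcap_j\{g_{ij}\ge0\}$. Adjoin variables and the equations
$$g_{ij}=a_{ij}^2-b_{ij}^2,\qquad a_{ij}b_{ij}=0,\qquad\prod_i\sum_jb_{ij}^2=0.$$
With one more variable, require the enlarged $z$ to have a large constant length $R$. The zeros of the enlarged $q$ form finitely many continuous graphs over $T$, one for each choice of signs.

Substitute $z=2Ry_0y'$, with $y=(y_0,y')$ on a unit sphere. All zeros have $y_0^2=\frac12$, so they still form a union of continuous graphs. Scaling $|q|^2$ gives $H(x,y)\in[0,1]$ with $|\Phi-h|\le CH^{k+1}$. Both $H$ and $\Phi$ are even in $y$.

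*Making the constant small.* Let $\chi=(1-H^k)^j$, and let $P(x)$ be a polynomial within $\delta$ of $h$ on $T$. Replace $\Phi$ by $\chi\Phi+(1-\chi)P$. The error is at most $H^k(CH\chi+j\delta)$. Taking $j$ large and then $\delta$ small gives $|\Phi-h|\le\varepsilon'H^k$ for any prescribed $\varepsilon'>0$.

*Mixing copies.* On the probability simplex with $r=n+3$ vertices, the map
$$p_i\mapsto p_i^a,\qquad p_j\mapsto p_j(1+p_i+\dots+p_i^{a-1})\quad(j\ne i)$$
is a homeomorphism preserving supports. Composing these maps over all $i$ gives a polynomial homeomorphism $\phi_a$ whose $i$th component is divisible by $p_i^a$.

Let $\mathbb S=\{(u_1,\dots,u_r):\sum|u_i|^2=1\}$. Put $y_i=u_i/|u_i|$, $H_i=H(x,y_i)$ and $\pi=\phi_a((|u_i|^2)_i)$. Define
$$\hat h=\sum_i\phi_k(\pi)_i\,\Phi(x,y_i),\qquad e=\tfrac18(4-|\pi|^2)\sum_i\pi_iH_i.$$
For large $a$, these are even polynomials in $u$. Property (b) follows by moving each $y_i$ with $\pi_i>0$ along its graph.

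For fixed $x$ and $y_i$, the error $\hat h-h$ and its first two derivatives in $\pi$ are bounded by
$$C\varepsilon'\sum_i\pi_i^{k-2}H_i^k\le C'\varepsilon'e^{l+1},$$
where $C'$ depends only on $k$ and $n$. This gives (a). For (c) there are two cases.

- If some $\pi_i=0$, choose $y_i$ with $H_i=0$ and move $\pi$ toward vertex $i$. This is a continuous path starting at $u$, with $\dot e\le-e/3$ initially.
- If all $\pi_i>0$, choose a unit vector $\delta$ annihilated by the differentials of $\sum\pi_i$, $\sum\pi_iH_i$ and $\hat h$. These are $n+2$ linear conditions. Choose its sign so that $\langle\pi,\delta\rangle\ge0$. At $\pi+t\delta$, for small $t>0$, the value of $e$ has dropped by at least $et^2/4$, while $\hat h$ has changed by at most $C'\varepsilon'e^{l+1}t^2$.

In both cases (c) holds if $\varepsilon'$ is small enough. ∎

### A.4 Proofs of Proposition 1, Theorem 1 and Corollary 1

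*Proof of Proposition 1.* We first build an open polynomial map onto $B$ from a larger semialgebraic set. Its free parameters will absorb the errors in Lemma 5.

*Step 1: regularizing the quasi-norm.* By the Łojasiewicz inequality, $\|\cdot\|$ is $1/L$-Hölder on the Euclidean ball of radius two, for some integer $L$. Choose $A_0$ with $\|w\|\le A_0|w|/2$. For $s\in[0,1]$ put
$$N_s(w)=s|w|+\max_g\{\|w+s^Lg\|-A_0|g|\}.$$
Maximizers satisfy $|g|\le|w|$. So $N_s(w)$ is jointly continuous, semialgebraic and positively homogeneous in $w$, with $N_0=\|\cdot\|$. We claim that for some $A\ge1$,
$$N_s(w+s^Lv)\le N_s(w)+A|v|,\tag{3}$$
$$N_s(w)<N_{s'}(w)\le(1+A(s'-s))N_s(w)\qquad(s<s',\ w\ne0).\tag{4}$$

Shifting $g$ proves (3), and rescaling $g$ proves the first inequality in (4). For the second, let $|w|=1$ and let $g$ be a maximizer at $s'$. Then
$$A_0|g|\le\|w+s'^Lg\|-\|w\|\le Cs'.$$
If $s\ge s'/2$, use $(s'/s)^Lg$ as a competitor at $s$. Otherwise use $0$. Either choice loses $O(s'-s)$. Since $N_s(w)$ is bounded away from zero for $|w|=1$, (4) follows.

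*Step 2: an open spray.* The set $X=\{(w,s):s\in[0,1],\ N_s(w)\le1\}$ is semialgebraically homeomorphic to a cube, by radial rescaling. Let $\mathcal P$ be the box of parameters $a\in[0,\frac1{6A}]$, $b\in[0,\frac12]$, and $v$ in a cube on which $A|v|\le\frac12$. Define
$$\Lambda(w,s;a,b,v)=(1-b)(1-3Aa)w+b\,s_1^Lv,\qquad s_1=1-(1-s)(1-a).$$
By (3) and (4),
$$\|\Lambda\|\le N_{s_1}(\Lambda)\le(1-b)(1-3Aa)(1+Aa)+b/2\le1.$$
Thus $\Lambda$ maps $X\times\mathcal P$ into $B$. Its derivative in $v$ is surjective when the parameter is interior to $\mathcal P$.

When $s=a=b=0$ we have $\Lambda=w$. So $\Lambda$ is onto $B$ and open at these points. It is also open wherever $N_s(w)<1$, because $w$ can move freely. Every other point is a limit of points with the *same image* and $N_s(w)<1$:

- If $a>0$, replace $a$ by $a-\eta$. Increase $s$ by at most $2\eta$ to keep $s_1$ fixed, and rescale $w$ to keep $(1-3Aa)w$ fixed. The new value of $N_s(w)$ is at most $(1+2A\eta)/(1+3A\eta)<1$.
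- If $a=0<b$, replace $b$ by $b-\eta$ and $w$ by $((1-b)w+\eta s^Lv)/(1-b+\eta)$. Then use (3).
- If $a=b=0<s$, decrease $s$ and use (4).

Hence $\Lambda:X\times\mathcal P\to B$ is open.

*Step 3: substitution.* Identify $\mathcal P$ affinely with $[-1,1]^r$, with coordinate $t$. By the Łojasiewicz inequality, the $p$th singular value of $D_t\Lambda$ is at least $c(1-|t|_\infty)^{l_0}$ on $X\times\mathcal P$, for some integer $l_0\ge1$. Apply Lemma 5 with $l=2l_0$ and small $\varepsilon$. Put
$$F(x,u,t)=\Lambda\big(\hat h(x,u);\,(1-e(x,u))t\big).$$

The point $(1-e)t$ is at distance at least $e$ from $\partial\mathcal P$. The second derivatives of $\Lambda$ are bounded. So the quantitative inverse function theorem shows that $\Lambda(h(x);\mathcal P)\subset B$ contains the ball of radius $c'e^{2l_0}$ about $\Lambda(h(x);(1-e)t)$. By (a), $F$ takes values in $B$. By (b) and Step 2, it is surjective and open wherever $e=0$.

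Suppose $e>0$. By (a), the singular value at $(\hat h;(1-e)t)$ is at least $ce^{l_0}/2$. Take $u'$ and $\eta$ from (c). With $u'$ fixed, changes of size $O(\eta)$ in $t\in\mathcal P$ let the second argument of $\Lambda$ fill the $\eta$-ball about $(1-e)t$. For $u'$ close enough to $u$, the image contains a ball of radius $ce^{l_0}\eta/4$. Its center is within $C\varepsilon e^l\eta$ of $F(x,u,t)$. For small $\varepsilon$, this ball contains $F(x,u,t)$ in its interior. So $F$ is open there too.

Finally, parametrize each interval in $T\times\mathcal P$ by a circle, using the even open map $y\mapsto y_1^2-y_2^2$. ∎

*Proof of Theorem 1.* Assume statement 1. For each block, take $F$ from Proposition 1 and homogenize it in each factor using powers of $|u_i|^2$. Openness gives alternative (i) of Lemma 2 when $0<\|F(u)\|<1$, and (ii) when $\|F(u)\|=1$. Lemmas 2 and 1 yield statement 2, which implies statement 3.

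Now let any $C^D$ map $K$ induce $\mathcal R_D$. Let $\mathbb B$ be the Euclidean ball of radius $\sqrt D$. Then $K(r\mathbb B)=r^D\{\mathcal R_D\le1\}$ for all $r>0$, so $K(\theta)=O(|\theta|^D)$. By Taylor's theorem, $r^{-D}K(r\,\cdot)$ converges uniformly on $\mathbb B$, as $r\to0$, to a homogeneous polynomial $P$ of degree $D$. By compactness,
$$P(\mathbb B)=\{\mathcal R_D\le1\}.\tag{5}$$
This set is semialgebraic by Tarski–Seidenberg. Its coordinate sections are the unit balls of the blocks. ∎

*Proof of Corollary 1.* Take $D$ large with $n=Dq/2$ an integer. The gating just constructed satisfies (F1) and (F2). The proof of Lemma 1 is unchanged if both penalties are raised to the power $n$. ∎

### A.5 Polynomials as eigenvalues of linear pencils

Let $V\subset\mathbb R^n$ be a product of unit spheres and let $d\ge2$. Let $E$ be the space of functions on $V$ given by real polynomials of degree at most $d$, with supremum norm $|f|_\infty$.

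**Lemma 6.** *There are a Euclidean space $\mathcal X$ and a compact submanifold $M$ of its unit sphere, disjoint from $-M$, that is diffeomorphic to finitely many copies of $V$. Regard $f\in E$ as a function on $M$. There are Hermitian matrices $A_f(x)$, bilinear in $(f,x)\in E\times\mathcal X$, and unit vectors $\psi_z$, smooth in $z\in M$ up to phase, such that for some $c>0$ and all $|f|_\infty\le1$:*

- *(a) for $z\in M$, $A_f(z)\psi_z=f(z)\psi_z$, and $A_f(z)$ has norm at most $1-c$ on $\psi_z^\perp$;*
- *(b) for $|x|=1$, $|A_f(x)|_{\rm op}\le1-c\operatorname{dist}(x,M\cup-M)^2$.*

*Proof. Step 1: extension to a torus.* Let $h(u)$ be a positive multiple of $\sum_i(|u_i|^2-1)^2$ with $h\le\frac12$ on $[-2,2]^n$. The map $r(u)=(u_i(3-|u_i|^2)/2)_i$ fixes $V$, and $\operatorname{dist}(r(u),V)\le Ch(u)$ on this cube.

Choose polynomial representatives of $f\in E$ linearly in $f$. Then $|f\circ r|\le|f|_\infty(1+C'h)$. For a fixed large $j$, the polynomial $\tilde f=(1-h)^jf\circ r$ therefore extends $f$ and satisfies $|\tilde f|\le|f|_\infty(1-h)$.

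Substitute $u=2\cos\varphi$ coordinatewise. Then $\tilde f$ is a trigonometric polynomial of degree at most some $d_1$. The preimage $\tilde V\subset\mathbb T^n$ consists of $2^n$ copies of $V$, and $h\ge c\operatorname{dist}(\varphi,\tilde V)^2$.

*Step 2: a nearly constant matrix function.* Let $N$ be a large integer. Let $\Pi_r$ project $\mathbb C^2$ onto $(\cos\frac{\pi r}{2N},\sin\frac{\pi r}{2N})$, and put $G_r(v)=I+(e^{iv}-1)\Pi_r$. On $\mathbb C^N\otimes\mathbb C^2$ define the unitary matrix
$$U(v)(e_r\otimes a)=e_{(r+1)\bmod N}\otimes G_{r+1}(v)G_r(v)^*a,\qquad0\le r<N.$$
Then $|U(v)-U(0)|_{\rm op}\le\pi/N$.

With $G=\bigoplus_{r<N}G_r$, the matrix $G^*UG$ is the cyclic shift whose last link is multiplied by $\operatorname{diag}(e^{-iv},e^{iv})$. So $U$ commutes with the projection $J=G(I\otimes\Pi_0)G^*$. On $\ker J$, its eigenvalues are the $N$th roots of $e^{iv}$, each simple. Both $U$ and $J$ have trigonometric degree at most one.

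Let $U_i=U(v_i)$ and $J_i=J(v_i)$ act on the factors of the $n$-fold tensor power. For $t=(v,\phi)\in\mathbb T^{2n}$, put
$$Q_f(t)=\tilde f(U_1,\dots,U_n)\Big(I-\frac1{5nN}\sum_i\big[J_i+(U_i-e^{i\phi_i})^*(U_i-e^{i\phi_i})\big]\Big),$$
where $U_i$ is substituted for $e^{i\varphi_i}$ in $\tilde f$. This matrix is Hermitian. Its degree in each variable is at most $d_1+1$, independently of $N$, and
$$|Q_f(t)-Q_f(0)|_{\rm op}\le C|f|_\infty/N.\tag{6}$$

Let $\Sigma=\{(N\varphi,\varphi):\varphi\in\tilde V\}$ and $|f|_\infty\le1$. Diagonalize all $U_i,J_i$ simultaneously. If some $J_i$ has eigenvalue one, the second factor is at most $1-1/(5nN)$. Otherwise the eigenvalues $e^{i\varphi_i}$ of the $U_i$ satisfy $N\varphi=v$, so
$$\operatorname{dist}(t,\Sigma)\le C_N\big(\operatorname{dist}(\varphi,\tilde V)+\operatorname{dist}(\varphi,\phi)\big).$$
Together these give
$$|Q_f(t)|_{\rm op}\le1-c_N\operatorname{dist}(t,\Sigma)^2.\tag{7}$$
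For $t\in\Sigma$, exactly one joint eigenline has all $J_i=0$ and $\varphi=\phi$. It varies smoothly with $t$ and carries the eigenvalue $\tilde f(\phi)$. All other eigenvalues have modulus at most $1-c_N$.

*Step 3: Toeplitz matrices.* Put $m=d_1+2$ and $\mathcal I=\{0,\dots,m\}^{2n}$. Let $\mathcal X$ consist of the Hermitian matrices $x=(\hat x_{j-k})_{j,k\in\mathcal I}$. Put
$$\vartheta_t=|\mathcal I|^{-1/2}(e^{ij\cdot t})_j,\qquad z_t=\vartheta_t\vartheta_t^*.$$
The map $t\mapsto z_t$ is an embedding. If $0\ne aa^*\in\mathcal X$, then $|a_j|$ and $a_{j+e_i}/a_j$ do not depend on $j$. Hence $|x|_{\rm op}=|x|=1$ only for $x=\pm z_t$.

Let $\mathcal N_t\subset\mathcal X$ be the orthogonal complement of $z_t$ and all $\partial_iz_t$. We claim that for some $\beta<1$,
$$|\nu\vartheta_t|\le\beta|\nu|/\sqrt2\qquad(\nu\in\mathcal N_t).\tag{8}$$
Conjugation by $\operatorname{diag}(e^{ij\cdot t})$ reduces this to $t=0$. Since $\vartheta_0^*\nu\vartheta_0=0$, we have $2|\nu\vartheta_0|^2\le|\nu|^2$, with equality only if $\nu_{jk}=b_j+\bar b_k$ for some $b$. The Toeplitz condition then makes $\operatorname{Re}b$ constant and $\operatorname{Im}b$ affine. Thus $\hat\nu$ is affine, so $\nu$ lies in the span of $z_0$ and the $\partial_iz_0$. This forces $\nu=0$, and compactness gives (8).

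Set $\Theta_t=\vartheta_t\otimes\vartheta_t$ and $T(x)=\frac12(x\otimes I+I\otimes x)$. Then $T(z_t)$ fixes $\Theta_t$ and has norm $\frac12$ on its complement. For $\nu\in\mathcal N_t$, we have $\Theta_t^*T(\nu)\Theta_t=0$ and $|T(\nu)\Theta_t|\le\beta|\nu|/2$.

*Step 4: interpolation.* For each $l\in\mathbb Z^{2n}$ with $|l|_\infty<m$, we construct a linear matrix-valued map $L_l$ with
$$L_l(z_t)\Theta_t=e^{il\cdot t}\Theta_t,\qquad\Theta_t^*L_l(z_t)=e^{il\cdot t}\Theta_t^*,\qquad\Theta_t^*L_l(\nu)\Theta_t=0\quad(\nu\in\mathcal N_t).\tag{9}$$
For $\alpha=(j,j')\in\mathcal I^2$, write $\bar\alpha=j+j'$. Set $L_l(x)_{\alpha\gamma}=\pi_{\alpha\gamma}\hat x_{\bar\alpha-\bar\gamma+l}$ on the band $|\bar\alpha-\bar\gamma+l|_\infty\le m$, and zero elsewhere. Diagonal conjugation again reduces (9) to $t=0$. There it requires all row and column sums of $\pi$ to equal $|\mathcal I|$, and $\sum\pi_{\alpha\gamma}\hat\nu_{\bar\alpha-\bar\gamma+l}=0$ for $\nu\in\mathcal N_0$.

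This linear system is solvable provided every relation
$$a_\alpha+b_\gamma+\hat\nu_{\bar\alpha-\bar\gamma+l}=0\ \text{ on the band},\qquad\nu\in\mathcal N_0+i\mathcal N_0,$$
satisfies $\sum a_\alpha+\sum b_\gamma=0$. The pairs with $\bar\alpha=\bar\gamma$ show that $a$ depends only on $\bar\alpha$ and that $b=-a-\hat\nu_l$. The pairs with $\bar\alpha-\bar\gamma=e_i$ show that $a$ is affine. Every index of $\hat\nu$ occurs on the band, so $\hat\nu$ is affine. As before, $\nu=0$. Thus $b=-a$, as required.

*Step 5: the pencil.* Write $Q_f(t)-Q_f(0)=\sum_lQ_{f,l}e^{il\cdot t}$ and define
$$A_f(x)=Q_f(0)\otimes T(x)+\operatorname{Herm}\sum_lQ_{f,l}\otimes L_l(x),\qquad M=\{z_t:t\in\Sigma\}.$$
Here $\operatorname{Herm}$ denotes the Hermitian part. Steps 3 and 4 do not depend on $N$. So by (6), the second term has operator norm at most $\varepsilon|x|$, with $\varepsilon$ as small as we wish. By (9), $A_f(z_t)(s\otimes\Theta_t)=Q_f(t)s\otimes\Theta_t$. On the complement of these vectors its norm is at most $\frac12+\varepsilon$. This proves (a).

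A unit $x$ near the torus $\{z_t\}$ has the form $\sqrt{1-|\nu|^2}\,z_t+\nu$ with $\nu\in\mathcal N_t$. Split $A_f(x)$ into blocks along the subspace $\{s\otimes\Theta_t\}$ and its complement. By (7) and (9), the first diagonal block, the off-diagonal blocks and the second diagonal block have norms at most
$$a=\sqrt{1-|\nu|^2}\,\big(1-c_N\operatorname{dist}(t,\Sigma)^2\big),\qquad b=(\beta/2+\varepsilon)|\nu|,\qquad a'=\tfrac12+|\nu|+\varepsilon.$$
Shrink $c_N$ so that $c_N\operatorname{dist}(t,\Sigma)^2\le\varepsilon$. If $\varepsilon$ and $|\nu|$ are below a threshold depending only on $\beta$, then
$$|A_f(x)|_{\rm op}\le a+\frac{b^2}{a-a'}\le a+\frac{1+\beta^2}4|\nu|^2\le1-c\big(|\nu|^2+\operatorname{dist}(t,\Sigma)^2\big).$$
The same bound applies to $-x$. Outside these two neighborhoods, $|T(x)|_{\rm op}\le|x|_{\rm op}\le1-c_0$, with $c_0>0$ independent of $N$. Taking $\varepsilon<c_0/2$ completes (b). ∎

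**Lemma 7.** *There are a compact neighborhood $\mathcal U$ of $M$ in the sphere, a continuous tangent field $\xi$ on $\mathcal U\setminus M$, and $\kappa\in(0,1)$ such that:*

- *(a) each $x\in\mathcal U\setminus M$ has a unique nearest point $z'$ in $M\cup-M$; this point lies in $M$, and $\langle\xi(x),z'\rangle>0$;*
- *(b) if $|f|_\infty\le1$, $|x|=1$ and $\lambda_{\max}A_f(x)\ge(1-\kappa)^2$, then $x\in\pm\mathcal U$. For $x\in\mathcal U$ this eigenvalue is simple. Its eigenvector is $\psi_x$ if $x\in M$, and its derivative along $\xi(x)$ is positive if $x\notin M$.*

*Proof.* If $f(z)=|f|_\infty$, then $z$ maximizes $\psi_z^*A_f(\cdot)\psi_z$ on the sphere. So this functional vanishes on $z^\perp$. Every $f$ with $df_z=0$ is a difference of two such functions: add and subtract a large multiple of $R^2-|u-u_z|^2$, where $u_z\in V$ corresponds to $z$ and $R>\operatorname{diam}V$. Therefore
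$$\psi_z^*A_f(\nu)\psi_z=df_z(P_z\nu)\qquad(\nu\perp z)$$
for a linear map $P_z:z^\perp\to T_zM$. Testing on coordinate functions shows that $P_z$ is smooth in $z$. Differentiating Lemma 6(a) shows that it is the identity on $T_zM$.

The curves $x_s=z\cos s+\nu\sin s$, with unit $\nu\in\ker P_z$, thus form a tubular neighborhood of $M$. Put $\xi=-\partial_sx_s$ for $s>0$. The function $\operatorname{dist}(x_s,M)^2$ has zero first and positive second derivative at $s=0$. Its derivative at $s$ is $2\langle\xi,z'\rangle$, which proves (a) on a thin tube.

For $f(z)$ near one and $s$ small, $\lambda(s)=\lambda_{\max}A_f(x_s)$ is simple and smooth, with $\lambda'(0)=0$. If $f(z)=1$, Lemma 6(b) gives $\lambda''(0)<0$. By compactness, $\lambda''<0$ uniformly for $f(z)$ near one and $s$ small. Hence $\lambda'(s)<0$ for $s>0$. Finally, by Lemma 6, the hypothesis of (b) with small $\kappa$ forces $x$ close to $\pm M$. If $x\in\mathcal U$, it also forces $f(z)$ close to one. ∎

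### A.6 Proof of Theorem 2

Take $F:V\to B$ from Proposition 1. Apply Lemmas 6 and 7 with $d=2\deg F$, and regard $F$ as an open surjection $M\to B$. Write $\|\cdot\|_*$ for the dual norm.

*Construction.* Choose a finite symmetric set $\{w_k\}\subset B$ with
$$m(y):=\max_k\langle y,w_k\rangle\ge(1-\kappa)\|y\|_*.$$
Choose $\tau>0$ so that $g_k(v)=1-\tau(1+|v-w_k|^2)\ge1-\kappa/4$ on $B$. For a finite net $\{x_j\}\subset M$, put
$$h_j(x)=(1-\kappa)\big(|x|^2+\kappa\langle x,x_j\rangle^2\big)^{1/2}.$$
On the sphere, $1-\kappa\le h_j\le1-\kappa/2$. By Lemma 7(a) and compactness, a fine enough net has the following property. At every $x\in\mathcal U$ with $\operatorname{dist}(x,M)\ge\kappa/4$, each $h_j$ that is largest at $x$ has positive derivative along $\xi(x)$.

Write $h_j(x)=|H_jx|$ with $H_j$ linear. The matrix
$$C_j(x)=\begin{pmatrix}0&(H_jx)^\top\\H_jx&0\end{pmatrix}$$
has two nonzero eigenvalues $\pm h_j(x)$, both simple. Let $\mathcal A(x)$ be the block-diagonal, $\mathbb R^p$-valued Hermitian pencil with:

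- a *main block* $A_F(x)$, taken componentwise;
- *near blocks* $w_kA_{g_k\circ F}(x)$;
- *far blocks* $w_kC_j(x)$.

The far blocks guide $x$ toward $M$, and the near blocks guide it along $M$. We verify Lemma 2 for
$$\mathcal F(x,U)=\operatorname{tr}(\mathcal A(x)UU^*),$$
where $U$ is a square block-diagonal complex matrix, viewed as a real vector. The degrees are one and two.

Every block of $\mathcal A^y=\langle y,\mathcal A\rangle$ has operator norm at most $\|y\|_*|x|$. So $\mathcal F$ maps the product of spheres into $B$. The main block alone covers $B$.

The map $U\mapsto UU^*$ is open onto the block-diagonal positive semidefinite cone: write $U=(UU^*)^{1/2}O$ and keep the unitary $O$ fixed. Suppose $w=\mathcal F(x,U)\ne0$ and alternative (i) fails. Then $(x,\rho)=(x,UU^*)$ locally solves
$$\min\operatorname{tr}\rho\quad\text{subject to}\quad|x|=1,\quad\rho\succeq0,\quad\operatorname{tr}(\mathcal A(x)\rho)=w.\tag{10}$$

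The far blocks map the cone onto $\mathbb R^p$, so Robinson's constraint qualification holds and Lagrange multipliers exist [20]. Thus there is $y$ with $\|y\|_*=1$ such that, for $\mu=\lambda_{\max}\mathcal A^y(x)$,
$$\mathcal A^y(x)\rho=\mu\rho,\qquad\operatorname{tr}(\mathcal A^y(\nu)\rho)=0\quad(\nu\perp x).\tag{11}$$
The far blocks give $\mu\ge(1-\kappa)^2$.

Call a block *active* if its part of $\rho$ is nonzero. Within distance less than $\kappa/4$ of $\pm M$, some near block has an eigenvalue above $m(y)(1-\kappa/2)$. No far block is active there.

*Step 1: a main or near block is active.* Suppose not. By (11), every active index $j$ maximizes $h_j(x)$. Block $(k,j)$ contributes $b_{kj}\operatorname{sign}\langle y,w_k\rangle\,w_k$, with $b_{kj}\ge0$, at cost $b_{kj}/h_j(x)$. Following the simple eigenvectors, we see that $(x,b)$ locally minimizes $\sum b_{kj}/h_j(x)$ with the row sums of $b$ fixed.

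Fix an active index $j_0$ and move a small fraction of every row to column $j_0$. The cost is unchanged, so the new point is also a local minimizer. Comparing the two stationarity conditions in $x$ shows that $x$ is critical for $h_{j_0}$ on the sphere. Hence $x=\pm x_{j_0}$ or $x\perp x_{j_0}$.

The first case is impossible, since far blocks are inactive on $\pm M$. In the second, all active $h_j$ are at their minimum $1-\kappa$, and rotating $x$ toward $x_{j_0}$ lowers the cost. This is a contradiction.

*Step 2: $x\in\pm M$.* By Step 1 and Lemma 7(b), $x\in\pm\mathcal U$. Changing the signs of $x,w,y$, assume $x\in\mathcal U$. Suppose $x\notin M$. The top eigenvalue of every active block is simple and has positive derivative along $\xi(x)$. This follows from Lemma 7(b) for main and near blocks, and from the choice of the net for far blocks. Then $\operatorname{tr}(\mathcal A^y(\xi(x))\rho)>0$, contradicting (11).

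*Step 3: only the main block is active.* Now $x\in M$, the far blocks are inactive, and every active part of $\rho$ is a multiple of $\psi_x\psi_x^*$. Put $v=F(x)$. Because $F$ is open, (10) yields a local minimizer of
$$c+\sum_k\frac{b_k}{g_k(v)}\quad\text{subject to}\quad v\in B,\quad c,b_k\ge0,\quad cv+\sum_kb_kw_k=w.$$
Suppose $b\ne0$. Put $\beta_k=b_k/g_k(v)^2$, $\beta=\sum\beta_k$ and $\bar v=\sum\beta_kw_k/\beta$. By convexity, $\bar v\in B$. The gradient of the cost in $v$ is $2\tau\beta(v-\bar v)$.

If $c=0$ and $v\ne\bar v$, moving $v$ toward $\bar v$ lowers the cost. Otherwise use the feasible path
$$b_k(t)=b_k-t\beta_k,\qquad c(t)=c+t\beta,\qquad v(t)=\frac{cv+t\beta\bar v}{c+t\beta},$$
in which $v(t)$ is constant if $c=0$. The motion of $v$ contributes a nonpositive term to the initial derivative of the cost. The remaining term is $\sum\beta_k(1-1/g_k(v))<0$. Hence $b=0$.

Finally, $\|v\|=1$, since otherwise we could enlarge $v$ and decrease $c$. Also $c=\operatorname{tr}\rho=1$, so $w=F(x)\in\partial B$. Each nearby $w'\in\partial B$ equals $F(x')$ for some nearby $x'\in M$. Taking $\psi_{x'}\psi_{x'}^*$ in the main block and lifting it to $U'$ near $U$ proves alternative (ii). Lemmas 2 and 1 finish the proof. ∎

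### A.7 Proof of Proposition 2

(a) By (5) and rescaling, a homogeneous polynomial $P$ of degree $D$ maps the Euclidean unit ball onto the $\ell_q$ ball. Choose a unit $u$ with $P(u)=e_1$. It maximizes $P_1$ on the sphere, so $P_1(u+v)=1+O(|v|^2)$ for $v\perp u$. Also
$$|P_1(u+v)|^q+|P_2(u+v)|^q\le(1+|v|^2)^{Dq/2}.$$
Thus $P_2(u+v)=O(|v|^{2/q})$. If $D<2/q$, then $P_2$ vanishes on $u+u^\perp$, and hence everywhere by homogeneity. This contradicts surjectivity.

(b) Write the quadratic map in (5) as $P_i=\frac12\theta^\top A_i\theta$ with $A_i$ symmetric. Then $\|y\|_*=\lambda_{\max}(\sum y_iA_i)$, so the dual ball is a spectrahedron. All faces of a spectrahedron are exposed [21]. But the dual ball here is the sum of $[-1,1]^2$ and the unit disc, and its extreme point $(2,1)$ is not exposed.

(c) The norm is induced by $\gamma(\omega_1,\omega_2,0)+\gamma'(0,\omega_2',\omega_3')$. Its dual norm is $\max(|(y_1,y_2)|,|(y_2,y_3)|)$. Let $K_i=\frac12\theta^\top A_i\theta$ be any quadratic map inducing it. A balanced representation of $w\neq0$ is a top eigenvector of $\sum y_iA_i$ whenever $\|y\|_*=1$ and $\langle y,w\rangle=\|w\|$.

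The balanced representations of $e_2$ are all vectors of length $\sqrt2$ in the top eigenspace of $A_2$. Since $\lambda_{\max}(A_2+sA_3)=\sqrt{1+s^2}$ is not constant near $s=0$, one of them, $u$, has $A_3u\ne0$.

In contrast, take $w^t=(\sin t,\cos t,0)$ with small $t>0$. We may use $y=(\sin t,\cos t,s)$ for every $|s|\le\sin t$. So each balanced representation of $w^t$ lies in $\ker A_3$. Choose a compact neighborhood $\mathcal V$ of $u$ that misses $\ker A_3$, and put
$$\Delta(w)=\min_{\theta\in\mathcal V}\Big\{\tfrac12|\theta|^2-\|K(\theta)\|+|K(\theta)-w|\Big\}.$$
Then $\Delta$ is continuous, $\Delta(e_2)=0$ and $\Delta(w^t)>0$.

Take $\lambda=1$ and $\mathcal L_0=-\|\cdot\|-\Delta$. The gated objective is nonnegative on $\mathcal V$ and vanishes at $u$, so $u$ is a local minimizer. But $\mathcal L_w=-\Delta$ has no local minimum at $e_2=K(u)$. ∎
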